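\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\calclayout

\begin{document}

\title[The inpainting mask and the W-cycle]{How the inpainting mask determines the rate of the multigrid W-cycle for homogeneous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65N55, secondary 31C20, 94A08}
\keywords{Multigrid method, inpainting, Hardy inequality, lattice Green function}

\begin{abstract}
Multigrid decoders for inpainting-based compression regard a coarse pixel as known as soon as it overlaps a known fine pixel. We ask which operator such a cycle really inverts. For the symmetric W-cycle with a fixed number of Gauss--Seidel or damped Jacobi steps, it is spectrally equivalent to the system matrix plus the inverse cube of the distance to the stored pixels, cut off at the coarsest grid spacing. The constants do not depend on the mask, the picture size, the number of levels or the shift. We also determine the effect of many relaxation steps. For planar pictures whose sizes halve exactly, the worst contraction number with $\nu$ pre- and post-relaxations is $(\log 4+o(1))/\log\nu$.
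\end{abstract}

\maketitle

\section{Introduction}
In inpainting-based compression, a picture on a rectangle $\Omega$ is represented by its values on a small set $K$ of pixels, the mask, and is recovered by diffusion. Grimm and Liang \cite{GL} reduce decoding by the heat equation to a few linear systems
\begin{equation}\label{system}
 Bu=f,\qquad B=\gamma I-A_{\rm sym}.
\end{equation}
Here $A_{\rm sym}$ is the discrete Laplacian with Dirichlet conditions on $K$ and Neumann conditions on $\partial\Omega$, and $\gamma$ is inversely proportional to the diffusion time. Following Mainberger et al.\ \cite{MBWF}, they solve \eqref{system} by multigrid. Their W-cycle uses piecewise constant transfers, the standard stencil on all grids, and a coarse mask that contains every cell overlapping the fine mask. The same rule for the mask is used by K\"amper, Chizhov and Weickert \cite{KCW}, who point out that it changes both the geometry and the connectivity of the boundary.

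A single stored pixel thus doubles its diameter on every level, and the coarse grids solve quite different problems. Which operator does the cycle invert, then? Let $Cf$ be the result of one symmetric W-cycle with $\ell$ coarsenings and starting value zero, and let $\delta(x)$ be the distance from the pixel $x$ to $K$. For a fixed number of standard relaxation steps, we prove the spectral equivalence
\begin{equation}\label{first}
 C^{-1}\asymp B+\operatorname{diag}\bigl(\delta^{-3}\,1_{\{\delta<2^\ell\}}\bigr),
\end{equation}
uniformly in $K$, $\Omega$, $\ell$ and $\gamma$ (Theorem~\ref{thm:op}). For each individual mask, the distance of the contraction number $\rho$ from one is therefore determined, up to constant factors, by the best constant in a Hardy inequality. In the plane, this constant is always bounded. In three dimensions, it distinguishes masks made of long edges from masks made of scattered pixels.

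One may hope to compensate for the enlarged mask by relaxing more often. Our second result says exactly how much this achieves. For planar pictures whose sizes are divisible by $2^\ell$, the contraction number with $\nu$ pre- and post-relaxations satisfies
\begin{equation}\label{second}
 \sup_{\Omega,K,\gamma}\rho=\frac{\log4+o(1)}{\log\nu},\qquad \nu\to\infty
\end{equation}
(Theorem~\ref{thm:nu}). To halve the worst rate, one has to square the number of steps. The constant is the same for damped Jacobi and for Gauss--Seidel in any ordering.

The classical theory gives bounds $O(\nu^{-s})$ by elliptic regularity, with constants that depend on the domain (cf.~\cite{Hackbusch}). Bramble, Ewing, Pasciak and Shen \cite{BEPS} analysed the cell-centred W-cycle in this way on domains that all grids resolve. The closest work on unresolved Dirichlet boundaries is that of Kornhuber and Yserentant \cite{KY}. They prove upper bounds for subspace correction methods with nested finite element spaces, which depend on the number of levels unless the complement of the domain is sufficiently thick. Guillet and Teyssier \cite{GT} observed experimentally that W-cycles compensate for crudely coarsened boundaries. Guarantees without geometric assumptions exist for a different method, aggregation with Galerkin coarse matrices and polynomial acceleration (cf.~\cite{NN}). We know of no earlier result of the type \eqref{first} or \eqref{second}. Our Lemma~\ref{lem:multi} is a weighted relative of the identity of Xu and Zikatanov \cite{XZ}. The idea that repeated coarse calls offset a growth of energy across the levels comes from the theory of algebraic multilevel iterations (cf.~\cite{Vassilevski}).

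Section~\ref{sec:disc} describes the cycle, and Section~\ref{sec:parts} estimates its components. We prove \eqref{first} in Section~\ref{sec:op} and \eqref{second} in Section~\ref{sec:nu}. Section~\ref{sec:concl} contains closing remarks.

\section{Discretisation}\label{sec:disc}
Let $d\ge2$ and let $\Omega=\prod_{i=1}^d[0,N_i]$ be divided into unit cubes, the pixels. The mask $K$ is a union of pixels with $\emptyset\ne K\ne\Omega$. Let $\gamma\ge0$, $\ell\ge1$ and $2^\ell<\min_iN_i$. Level $j=0,\dots,\ell$ has $\lceil N_i/2^j\rceil$ equal cells in direction $i$, so its grid spacings lie in $(2^{j-1},2^j]$. Let $U_j$ be the space of functions that are constant on these cells. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_F$ for the norm on a subset $F$, and $Q_j$ for the orthogonal projection onto $U_j$. The standard stencil with Neumann conditions reads
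\[
 (L_jv)(x)=\sum_{y\sim x}h_{xy}^{-2}\bigl(v(x)-v(y)\bigr),\qquad D_j(v)=(L_jv,v),
\]
where $y$ runs over the cells that share a face with $x$, and $h_{xy}$ is the distance of the centres.

Put $K_0=K$ and let $K_{j+1}$ be the union of the cells of level $j+1$ that overlap $K_j$ in positive volume. On $V_j=\{v\in U_j: v=0\text{ on }K_j\}$ we define
\[
 B_jv=1_{\Omega\setminus K_j}(\gamma+L_j)v,\qquad a_j(u,v)=(B_ju,v),\qquad a_j(v)=a_j(v,v).
\]
Each $B_j$ is symmetric and positive definite, and $B_0$ is the matrix in \eqref{system}. The norm and the diagonal entries of $B_j$ are comparable to
\[
 \omega_j=\gamma+4^{-j}.
\]
The prolongation $P_j:V_{j+1}\to V_j$ is given by $Q_j$. Residuals are restricted by its $L^2$-adjoint $P_j^T=1_{\Omega\setminus K_{j+1}}Q_{j+1}$. These are the area-weighted transfers and the sign rule of \cite[Section~5]{GL}, with the tolerance for the coarse mask set to zero.

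A pre-relaxation step is $v\mapsto v+M_j^{-1}(f-B_jv)$, and post-relaxation uses $M_j^T$. Throughout, we assume that
\begin{equation}\label{smoother}
 M_j+M_j^T-B_j\ge\alpha\omega_jI,\qquad \|M_j\|\le\beta\omega_j
\end{equation}
with fixed $\alpha,\beta>0$. For Gauss--Seidel in any ordering, $M_j+M_j^T-B_j$ is the diagonal of $B_j$, and \eqref{smoother} holds. Since $B_j$ is at most twice its diagonal, it also holds for Jacobi with a fixed damping factor in $(0,1)$.

We consider the $\mu$-cycle \cite[Algorithm~3]{GL} with an \emph{even} number $\mu\ge2$ of coarse calls, $\nu\ge1$ pre- and post-relaxations, and an exact solve on level $\ell$. The W-cycle is the case $\mu=2$. A star denotes the adjoint for the energy inner products. Thus
\[
 S_j=(I-M_j^{-1}B_j)^\nu,\qquad S_j^*=(I-M_j^{-T}B_j)^\nu,\qquad P_j^*=B_{j+1}^{-1}P_j^TB_j,
\]
and the error operators of the cycle are
\begin{equation}\label{cycle}
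 E_\ell=0,\qquad E_j=T_j+S_j^*P_jE_{j+1}^\mu P_j^*S_j,\qquad T_j=S_j^*(I-P_jP_j^*)S_j.
\end{equation}
They are self-adjoint with respect to $a_j$. The contraction number $\rho$ is the energy norm of $E_0$.

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\alpha$ and $\beta$. When two consecutive levels are considered, we omit the index $j$ and replace $j+1$ by a prime.

\section{Relaxation and grid transfer}\label{sec:parts}
We begin with the relaxation. The field-of-values argument in the following proof is familiar from the theory of Ritt operators.

\begin{lemma}\label{lem:smooth}
For $u\in V$,
\begin{align}
 \omega^{-1}\|Bu\|^2&\lesssim a(u)-a(Su), & \|u-Su\|&\le C_\nu\,\omega^{-1}\|Bu\|,\label{s1}\\
 \omega^{-1}\|BSu\|^2&\lesssim\nu^{-1}a(u), & a(u-Su)&\lesssim\nu\,\omega^{-1}\|Bu\|^2,\label{s2}
\end{align}
where $C_\nu$ depends only on $d,\alpha,\beta,\nu$. The same estimates hold for $S^*$.
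\end{lemma}
\begin{proof}
Let $R=I-M^{-1}B$ and $z=M^{-1}Bu$. Since $(Mz,z)\ge\frac\alpha2\omega\|z\|^2$, we have $\|z\|\asymp\omega^{-1}\|Bu\|$ and $\|R\|\lesssim1$. Now \eqref{s1} follows from
\[
 a(u)-a(Ru)=((M+M^T-B)z,z)\ge\alpha\omega\|z\|^2,\qquad u-Su=\sum_{k<\nu}R^kz .
\]
For complex $u$ with $a(u)=1$, the number $\zeta=a(Ru,u)$ satisfies
\[
 |1-\zeta|\le\beta\omega\|z\|^2,\qquad 1-|\zeta|\ge\tfrac12(1-a(Ru))\ge\tfrac\alpha2\omega\|z\|^2 .
\]
Hence $|\zeta^k(1-\zeta)|\lesssim1/(k+1)$ for $k\ge0$. The norm of a polynomial in a matrix is at most $1+\sqrt2$ times its maximum modulus on the field of values (cf.~\cite{CP}). So $R^k-R^{k+1}$ has energy norm $O(1/(k+1))$, and
\[
 \omega^{-1}\|BR^ku\|^2\lesssim a(R^ku)-a(R^{k+1}u)\lesssim a(u)/(k+1).
\]
This is the first part of \eqref{s2}. Since $M^T$ satisfies \eqref{smoother} as well, the same holds for $R^*$. The second part then follows from
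\[
 a(u-Su,w)=\sum_{k<\nu}(z,BR^{*k}w)\lesssim(\nu\omega)^{1/2}\|z\|\,a(w)^{1/2},\qquad w\in V.\qedhere
\]
\end{proof}

Piecewise constant prolongation can double the energy (cf.~\cite{BEPS}), which is exactly the limit for a stable correction. The next lemma shows that a single relaxation step creates a margin, whatever the mask.

\begin{lemma}\label{lem:transfer}
There is $\theta\in(0,1)$, depending only on $d,\alpha,\beta$, such that
\[
 a(Pv)\le2a'(v),\qquad a(S^*Pv)\le2\theta\,a'(v)\qquad\text{for all }v\in V'.
\]
\end{lemma}
\begin{proof}
Consider a direction $i$ with $N$ fine and $m=\lceil N/2\rceil$ coarse cells, and let $H_i$ be the coarse spacing. In units of the fine spacing, the interior coarse grid planes lie at $2b-t_{ib}$, $1\le b<m$. Here $t_{ib}=0$ for even $N$ and $t_{ib}=b/m$ for odd $N$. Let $\eta_{ib}$ be the $L^2$ norm of the jump of $v$ on this plane, and put
\[
 Z=\sum_{i,b}t_{ib}(1-t_{ib})H_i^{-1}\eta_{ib}^2,\qquad\text{whereas}\qquad D'(v)=\sum_{i,b}H_i^{-1}\eta_{ib}^2 .
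\]
Averaging in direction $i$ puts the fraction $t_{ib}$ of the jump at $2b-1$ and the rest at $2b$. Averaging in the other directions does not increase its norm. As $H_i$ is at most twice the fine spacing, we obtain $D(Pv)\le2D'(v)-4Z$, and hence
\begin{equation}\label{deficit}
 a(Pv)\le2a'(v)-\gamma\|v\|^2-4Z .
\end{equation}
By \eqref{deficit} and \eqref{s1}, it remains to show that
\begin{equation}\label{rough}
 D'(v)\lesssim\gamma\|v\|^2+Z+\omega^{-1}\|BPv\|^2 .
\end{equation}

Let $z$ arise from $v$ by moving each coarse plane to $2b$ if $t_{ib}\le1/2$, and to $2b-1$ otherwise. Every fine cell receives the value of a coarse cell that it overlaps, so $z\in V$. In one direction, this rounding differs from averaging only on the cells $[2b-1,2b]$, and there by $\min(t_{ib},1-t_{ib})$ times the jump. Both operations are bounded in $L^2$. Exchanging them one direction at a time gives $\|z-Pv\|^2\lesssim\min(\|v\|^2,4^jZ)$. Therefore
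\begin{equation}\label{round}
 \omega^{-1}\|B(z-Pv)\|^2\lesssim\omega\|z-Pv\|^2\lesssim\gamma\|v\|^2+Z .
\end{equation}

In every direction with odd $N$, discard the moved plane with $b=\lfloor m/2\rfloor$. For this plane, $1/3\le t_{ib}\le1/2$. Let $D^c$ be the part of $D$ that belongs to faces on the remaining moved planes, and let $L^c$ be its operator on $V$. Then
\[
 (D-D^c)(z)\lesssim Z,\qquad \|Bz-(\gamma+L^c)z\|^2\lesssim4^{-j}Z,\qquad D'(v)\lesssim D^c(z)+Z .
\]
The remaining parallel planes are at least two fine cells apart. The graph of $D^c$ is thus a disjoint union of hypercubes of dimension at most $d$. Up to comparable edge weights and the factor $4^{-j}$, each block of $L^c$ is one of the finitely many principal submatrices of their Laplacians. All nonzero eigenvalues of $L^c$ are consequently $\gtrsim4^{-j}$, and
\[
 \|(\gamma+L^c)z\|^2\ge2\gamma D^c(z)+\|L^cz\|^2\gtrsim\omega D^c(z).
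\]
It follows that $D'(v)\lesssim Z+\omega^{-1}\|Bz\|^2$. With \eqref{round}, this proves \eqref{rough}.
\end{proof}

\section{The operator inverted by one cycle}\label{sec:op}
In this section, constants may also depend on $\nu$ and $\mu$. We first express the cycle by a multilevel norm in which every level is weighted by the reciprocal of its number of visits.

\begin{lemma}\label{lem:multi}
The spectrum of every $E_j$ lies in $[-\theta,1)$. The forms $\cA_j(u)=a_j((I-E_j)^{-1}u,u)$ satisfy
\begin{equation}\label{multi}
 \cA_0(u)\asymp\min_{v_j\in V_j,\ v_0=u}\ \sum_{j=0}^{\ell-1}\mu^{-j}\Bigl(\omega_j\|v_j-v_{j+1}\|^2+a_{j+1}(v_{j+1})\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
As $\mu$ is even, $E\ge T$. Lemma~\ref{lem:transfer}, applied to the adjoints, gives
\[
 a(Eu,u)\ge a(Su)-a'(P^*Su)\ge-\tfrac12a'(P^*Su)\ge-\theta a(u).
\]
Furthermore,
\[
 I-E=X+FYF^*,\qquad X=I-S^*S,\quad F=S^*P,\quad Y=I-(E')^\mu .
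\]
By \eqref{s1} and $a(u)-a(Su)\le2(Bu,u-Su)$, we have $a(Xu,u)\asymp a(\omega^{-1}Bu,u)$. Hence $X>0$ and $a(X^{-1}u,u)\asymp\omega\|u\|^2$. By induction from the coarsest level, $Y>0$ and $E<I$.

Write $I-E=GG^*$ with $G=(X^{1/2},FY^{1/2})$. Then $\cA(u)$ is the least squared norm of a solution of $Gw=u$, that is,
\begin{equation}\label{minform}
 \cA(u)=\min_{v\in V'}\Bigl\{a\bigl(X^{-1}(u-Fv),u-Fv\bigr)+a'(Y^{-1}v,v)\Bigr\}.
\end{equation}
For $e\in[-\theta,1)$, we have
\[
 \frac14\le\frac1{1-e^\mu}-\frac1{\mu(1-e)}\le\frac1{1-\theta^2}.
\]
Indeed, the middle term is the sum of $1/(\mu(1-\zeta e))$ over the $\mu$-th roots of unity $\zeta\ne1$, and each summand has real part at least $1/(2\mu)$. The upper bound is clear for $e\le0$. For $e>0$, it follows from $e^\mu\le1/(1+\mu(1-e))$. Consequently,
\[
 a'(Y^{-1}v,v)-\mu^{-1}\cA'(v)\asymp a'(v).
\]
A fine cell overlaps at most two coarse cells in each direction, so $\|v-Pv\|^2\lesssim\min(\|v\|^2,4^jD'(v))$. Together with \eqref{s1} and Lemma~\ref{lem:transfer}, this gives $\omega\|v-Fv\|^2\lesssim a'(v)$. Thus \eqref{minform} takes the form
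\[
 \cA(u)=\min_{v\in V'}\bigl\{\Phi(u,v)+\mu^{-1}\cA'(v)\bigr\},\qquad \Phi(u,v)\asymp\omega\|u-v\|^2+a'(v).
\]
The factor in front of $\cA'$ is exactly $\mu^{-1}$, so no constants accumulate when we iterate. Since $\cA_\ell=a_\ell$, we arrive at \eqref{multi}.
\end{proof}

Next, we remove the coarse grids from this formula. Distances between pixels are measured between their centres in the maximum norm. Let $\delta(x)$ be the distance from $x$ to the nearest stored pixel, and let $\Sigma_j$ be the union of the pixels with $\delta<2^j$.

\begin{lemma}\label{lem:poincare}
For $u\in U_0$ and $0\le j\le\ell$,
\[
 4^{-j}\|u-Q_ju\|^2+D_j(Q_ju)\lesssim D_0(u),\qquad
 \|u\|_{K_j}^2+4^jD_0(u)\asymp\|u\|_{\Sigma_j}^2+4^jD_0(u).
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be a box of pixels with sides $\asymp2^j$, let $\bar u$ be the mean on $\Lambda$, and let $D_\Lambda$ be the part of $D_0$ inside $\Lambda$. The discrete Poincar\'e inequality states that $\|u-\bar u\|_\Lambda^2\lesssim4^jD_\Lambda(u)$. Apply it to a box around each pair of adjacent cells of level $j$. These boxes have bounded overlap, and the first estimate follows.

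Both $K_j$ and $\Sigma_j$ lie within distance $O(2^j)$ of $K$. Both contain a volume $\gtrsim2^{dj}$ within distance $O(2^j)$ of every stored pixel. If a cell of level $j$ meets one of the two sets, it therefore lies in a box $\Lambda$ of which the other set, say $F$, fills a fixed fraction. Then $\|u\|_\Lambda^2\lesssim\|u\|_{\Lambda\cap F}^2+4^jD_\Lambda(u)$. Summation gives the second estimate.
\end{proof}

One cycle with starting value zero maps $f$ to $Cf$, where $C=(I-E_0)B_0^{-1}$. We can now identify $C^{-1}$.

\begin{theorem}\label{thm:op}
Let $\mu$ be even and let \eqref{smoother} hold. Put $p(x)=\delta(x)^{-2-\log_2\mu}$ if $1\le\delta(x)<2^\ell$, and $p(x)=0$ otherwise. Then, for every mask,
\begin{equation}\label{equiv}
 (C^{-1}u,u)\asymp(B_0u,u)+(pu,u)\qquad\text{for all }u\in V_0,
\end{equation}
and
\begin{equation}\label{hardy}
 \frac1{1-\rho}\asymp1+\max_{0\ne u\in V_0}\frac{(pu,u)}{D_0(u)+\gamma\|u\|^2}.
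\end{equation}
The constants depend only on $d,\alpha,\beta,\nu$ and $\mu$.
\end{theorem}
\begin{proof}
The left-hand side of \eqref{equiv} is $\cA_0(u)$. Let $c_j=(4\mu)^{-j}$. Outside $K$, we have $p\asymp\sum_{j=1}^\ell c_j1_{\Sigma_j}$. Since $\sum_jc_j4^j\le2$, Lemma~\ref{lem:poincare} reduces \eqref{equiv} to
\[
 \cA_0(u)\asymp a_0(u)+\sum_{j=1}^\ell c_j\|u\|_{K_j}^2 .
\]
For the upper bound, choose $v_j=1_{\Omega\setminus K_j}Q_ju$ in \eqref{multi}. Then $\|v_j\|\le\|u\|$, which bounds the terms containing $\gamma$. Moreover, $\|Q_ju-v_j\|\le\|u\|_{K_j}$ and $\|L_j\|\lesssim4^{-j}$. By Lemma~\ref{lem:poincare},
\[
 4^{-j}\|u-v_j\|^2+D_j(v_j)\lesssim D_0(u)+4^{-j}\|u\|_{K_j}^2,
\]
and we sum with the weights $\mu^{-j}$.

For the lower bound, $E_0\ge-\theta I$ gives $a_0(u)\le2\cA_0(u)$. For any admissible sequence in \eqref{multi}, $v_j$ vanishes on $K_j$, so
\[
 \|u\|_{K_j}^2\le\Bigl(\sum_{i<j}\|v_i-v_{i+1}\|\Bigr)^2\le\sum_{i<j}2^{j-i}\|v_i-v_{i+1}\|^2 .
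\]
As $\sum_{j>i}2^{j-i}c_j\le c_i\le\mu^{-i}\omega_i$, this proves \eqref{equiv}.

Finally, $1/(1-\rho)$ is the larger of $\max_u\cA_0(u)/a_0(u)$ and $1/(1+\lambda_{\min}(E_0))$. The second number is at most $1/(1-\theta)$, which gives \eqref{hardy}.
\end{proof}

The right-hand side of \eqref{hardy} does not depend on how the mask is aligned with the coarse grids. We illustrate it by idealised versions of the edge-based and the dithering-based masks in \cite{GL}.

\begin{corollary}\label{cor}
For the W-cycle under assumption \eqref{smoother}, the following holds.
\begin{itemize}
\item[(a)] If $d=2$, then $1-\rho\gtrsim1$ for every mask.
\item[(b)] If $d=3$ and every connected component of $K$ has at least $\ell^3$ pixels, then $1-\rho\gtrsim1$.
\item[(c)] Let $d=3$, $2\le n\le2^\ell$ and $\gamma\le n^{-3}$. If the stored pixels have mutual distances at least $n$ and $\delta\le n$ everywhere, then $1-\rho\asymp1/\log n$.
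\end{itemize}
\end{corollary}
\begin{proof}
Let $n_j\ge1$ be the least number of stored pixels at distance less than $2^j$ from a stored pixel. Cover $\Sigma_j$, with bounded overlap, by boxes $\Lambda$ with sides $\asymp2^j$ that each contain at least $n_j$ stored pixels. For $d\le3$ and $u\in V_0$, the discrete Sobolev--Poincar\'e inequality gives
\[
 n_j^{1/3}\bar u^2\le\|u-\bar u\|_{L^6(\Lambda)}^2\lesssim2^{j(2-2d/3)}D_\Lambda(u).
\]
With the Poincar\'e inequality and $n_j\lesssim2^{dj}$, we obtain
\[
 8^{-j}\|u\|_{\Sigma_j}^2\lesssim2^{-j(1-d/3)}n_j^{-1/3}D_0(u).
\]
The sum of the left-hand sides over $1\le j\le\ell$ is comparable to $(pu,u)$. This proves (a), and also (b), where $n_j\ge\min(2^j,\ell^3)$. In case (c), $\Sigma_j=\Omega$ as soon as $2^j>n$, so $(pu,u)\lesssim D_0(u)\log n$. Conversely, let $u=1_{\Omega\setminus K}$. Then $a_0(u)\le6|K|+\gamma|\Omega|\lesssim|K|$. Each stored pixel has at least $s^2$ pixels at distance $s<n/2$ and is their unique nearest stored pixel. Hence $(pu,u)\ge|K|\sum_{1\le s<n/2}s^{-1}$.
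\end{proof}

\section{The number of relaxation steps}\label{sec:nu}
From now on, $d=2$ and $2^\ell$ divides $N_1$ and $N_2$. Constants are again independent of $\nu$ and $\mu$. We consider two consecutive levels and rescale the fine spacing to one. This replaces $\gamma$ by $4^j\gamma$, which we call $\gamma$ again, and gives $\omega=1+\gamma$.

We extend grid functions to $\ZZ^2$ by repeated even reflection. The coarse cells are the $2\times2$ blocks on which $[x]=(\lfloor x_1/2\rfloor,\lfloor x_2/2\rfloor)$ is constant. For $\kappa>0$, the lattice Green function is
\[
 G_\kappa(z)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{e^{iz\cdot\xi}\,d\xi}{\kappa+s(\xi)}
 =\int_0^\infty e^{-(\kappa+4)t}I_{|z_1|}(2t)I_{|z_2|}(2t)\,dt,
\]
where $s(\xi)=4\sum_i\sin^2(\xi_i/2)$ and $I_n$ are the modified Bessel functions. These decrease with $n\ge0$, so $G_\kappa$ is positive and decreases in $|z_1|$ and $|z_2|$. The coarse symbol $s'(\xi)=s(2\xi)/4$ satisfies $s/2\le s'\le s$ and $s-s'\le s^2/4$ on $\Xi=[-\pi/2,\pi/2)^2$. We regard $g\in U$ as a charge, with fine and coarse energies
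\begin{align*}
 J_\kappa(g)&=((\kappa+L)^{-1}g,g)=\sum_{x\in\Omega}\sum_{y\in\ZZ^2}G_\kappa(x-y)g(x)g(y),\\
 J'_\kappa(g)&=((\kappa+L')^{-1}Q'g,Q'g)=\sum_{x\in\Omega}\sum_{y\in\ZZ^2}G_{4\kappa}([x]-[y])g(x)g(y).
\end{align*}

The Fourier integral shows that, as $\kappa\downarrow0$, the number $4\pi G_\kappa(0)+\log\kappa$ has a finite limit and $2\pi(G_\kappa(0)-G_\kappa(z))$ increases to a limit $\psi(z)$. The function $\frac2\pi\psi$ is the potential kernel of the simple random walk. We use the known facts
\begin{equation}\label{psi}
 \psi(1,0)=\frac\pi2,\qquad\psi(1,1)=2,\qquad\bigl|\psi(z)-\log|z|-c_*\bigr|\le\frac{0.11}{|z|^2}\quad(z\ne0),
\end{equation}
with the Euclidean norm and an absolute constant $c_*$. The values are in Spitzer's book \cite{Spitzer}. The explicit bound is due to Kozma and Schreiber \cite{KS}, whose constant for $\frac2\pi\psi$ is $0.0688\ldots$.

The next two lemmas compare the energies at short and at long range.

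\begin{lemma}\label{lem:near}
As $\lambda\downarrow0$, the kernel $2\pi\bigl(G_{4\lambda}([x]-[y])-G_\lambda(x-y)\bigr)$ converges uniformly to the bounded kernel
\[
 k(x,y)=\psi(x-y)-\psi([x]-[y])-\log2 .
\]
If $x=y$ or $[x]\ne[y]$, then $|k(x,y)|\le\log2$. With sums over a single block,
\[
 \sum_{x,y}k(x,y)g(x)g(y)\le\log2\,\Bigl(\sum_xg(x)\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
Write $z=x-y=2w+e$ with $w=[x]-[y]$ and $e\in\{-1,0,1\}^2$. The kernel equals
\[
 \frac1{2\pi}\int_{[-\pi,\pi]^2}e^{2iw\cdot\xi}\Bigl(\frac{1_\Xi(\xi)}{\lambda+s'(\xi)}-\frac{e^{ie\cdot\xi}}{\lambda+s(\xi)}\Bigr)d\xi .
\]
The bracket does not depend on $w$ and is $O(1/|\xi|)$ uniformly in $\lambda$. It therefore converges in $L^1$, and the kernel converges uniformly. The limit is $k$ by the definition of $\psi$.

Clearly $k(x,x)=-\log2$. For $w\ne0$, put $z^*=(2|w_1|+1,2|w_2|+1)$. Then $|w_i|\le|z_i|\le z_i^*$ and $\sqrt{10}\le|z^*|\le(2+\sqrt2)|w|$. Monotonicity and \eqref{psi} yield
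\[
 0\le\psi(z)-\psi(w)\le\psi(z^*)-\psi(w)\le\log(2+\sqrt2)+0.121<\log4 .
\]
On a block, the matrix $(\psi(x-y))$ has the eigenvalue $\pi+2$ on the constants. Its other eigenvalues are $-2$, $-2$ and $2-\pi$. The last assertion follows from $(\pi+2)/4<\log4$.
\end{proof}

\begin{lemma}\label{lem:far}
Put $\Delta_\kappa=J'_\kappa-J_\kappa$. For $0<\gamma\le\lambda\le1$ and $g\in U$,
\[
 |\Delta_\gamma(g)-\Delta_\lambda(g)|\lesssim\sqrt\lambda\,\bigl(J_\gamma(g)+J_\lambda(|g|)\bigr).
\]
\end{lemma}
\begin{proof}
We work on the torus formed by four reflected copies of $\Omega$, which multiplies all energies by four. For a frequency $\xi\in\Xi$ and $\epsilon\in\{0,1\}^2$, let $\hat g_\epsilon$ be the orthonormal Fourier coefficient at $\xi+\pi\epsilon$. On the span of these four modes, $Q'$ projects onto $e^{2i\xi\cdot[x]}$, an eigenfunction of $L'$ with eigenvalue $s'=s'(\xi)$. The contribution of $\xi$ to $\Delta_\gamma(g)-\Delta_\lambda(g)$ is thus
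\begin{equation}\label{symbol}
 F(s')\Bigl|\sum_\epsilon c_\epsilon\hat g_\epsilon\Bigr|^2-\sum_\epsilon F(s(\xi+\pi\epsilon))|\hat g_\epsilon|^2,\qquad F(t)=\frac{\lambda-\gamma}{(\gamma+t)(\lambda+t)},
\end{equation}
where $\sum|c_\epsilon|^2=1$ and $|c_0|=\cos(\xi_1/2)\cos(\xi_2/2)$. With $s=s(\xi)$, we have $|c_0|^2=1+O(s)$ and $F(s')=(1+O(s))F(s)$. For $\epsilon\ne0$, we have $|c_\epsilon|\lesssim\sqrt s$ and $F(s(\xi+\pi\epsilon))\le\lambda$. Put
\[
 X=\frac{|\hat g_0|}{\sqrt{\gamma+s}},\qquad Y=\sum_{\epsilon\ne0}\frac{|\hat g_\epsilon|}{\sqrt{\lambda+s}} .
\]
Expanding the square shows that \eqref{symbol} is $O(\lambda X^2+\sqrt\lambda XY+\lambda Y^2)$. We have $\sum_\xi X^2\le J_\gamma(g)$. Since $G_\lambda$ is positive, we also have
\[
 \sum_\xi Y^2\le3\sum_{\epsilon\ne0}J_\lambda\bigl((-1)^{\epsilon\cdot x}g\bigr)\le9J_\lambda(|g|).\qedhere
\]
\end{proof}

The following lemma takes the place of elliptic regularity. It is a discrete form of Kato's inequality \cite{Kato} and holds on either level.

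\begin{lemma}\label{lem:kato}
Let $u\in V$, $g=(\gamma+L)u$ and $\kappa>0$. Then
\[
 J_\kappa(|g|)^{1/2}\le a(u)^{1/2}+2\kappa^{-1/2}\|Bu\| .
\]
\end{lemma}
\begin{proof}
On the mask, $|g|=|Lu|\le-L|u|$. Elsewhere, $g=Bu$ and $L|u|\le\operatorname{sgn}(u)Lu\le|Bu|$. So $|g|\le2|Bu|-L|u|$ everywhere. The norm $J_\kappa^{1/2}$ is monotone on nonnegative functions. It remains to use the triangle inequality, $J_\kappa(|Bu|)\le\kappa^{-1}\|Bu\|^2$ and $J_\kappa(L|u|)\le D(|u|)\le a(u)$.
\end{proof}

\begin{theorem}\label{thm:nu}
Let $d=2$, let $\mu$ be even and let \eqref{smoother} hold. There are numbers $\varepsilon_\nu\to0$, depending only on $\alpha$ and $\beta$, with the following properties for $\nu\ge2$.
\begin{itemize}
\item[(a)] If $2^\ell$ divides $N_1$ and $N_2$, then $\rho\le(\log4+\varepsilon_\nu)/\log\nu$ for every mask and every $\gamma\ge0$.
\item[(b)] For every $\ell$ and $\nu$, there are such sizes $N_1,N_2$ and a mask for which $\rho\ge(\log4-\varepsilon_\nu)/\log\nu$ at $\gamma=0$, for every relaxation satisfying \eqref{smoother}.
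\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $\nu$ is large. All terms $o(\cdot)$ refer to $\nu\to\infty$ and are uniform in the other data, for fixed $\alpha$ and $\beta$. Put
\[
 \lambda=(\log\nu)^{-4},\qquad r=(\log\nu)^3,\qquad\kappa=\nu^{-1}\log\nu .
\]

(a) We first estimate the two-grid operator $T$. Let $a(e)=1$, $u=Se$, $v=P^*u$ and $f=Bu$. By Lemmas~\ref{lem:smooth} and~\ref{lem:transfer},
\begin{equation}\label{data}
 a(u)\le1,\qquad a'(v)\le2a(u),\qquad\|f\|^2\lesssim(1+\gamma)/\nu .
\end{equation}
We have $a(Te,e)=a(u)-a'(v)$, and we claim that \eqref{data} alone implies
\begin{equation}\label{claim}
 |a(u)-a'(v)|\le\frac{\log4+o(1)}{\log\nu}.
\end{equation}
For $\gamma>\lambda$, the left-hand side is at most $a(u)\le\|f\|^2/\gamma\lesssim1/(\lambda\nu)$. The case $\gamma=0$ follows by continuity from the remaining case $0<\gamma\le\lambda$, which we now treat.

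Let $g=(\gamma+L)u$ and $g'=(\gamma+L')v$, so that $a(u)=J_\gamma(g)$ and $a'(v)=J'_\gamma(g')$. Outside $K'$, we have $g'=Q'f=Q'g$. In every cell of $K'$, select one fine cell of the mask. By changing $f$ on the selected cells only, we obtain $\tilde g$ with $Q'\tilde g=g'$. Then $a(u)=(\tilde g,u)$ and $a'(v)=(Q'g,v)$. The Cauchy--Schwarz inequality gives $a(u)\le J_\gamma(\tilde g)$ and $a'(v)\le J'_\gamma(g)$. Hence
\begin{equation}\label{sandwich}
 \Delta_\gamma(\tilde g)\le a'(v)-a(u)\le\Delta_\gamma(g).
\end{equation}

For $q\in U$, define
\[
 \cN(q)=\sum_{x\in\Omega}\ \sum_{|y-x|\le r}|q(x)|\,|q(y)|\ \ge\ \|q\|^2 .
\]
For $|x-y|\le r$, both $G_\kappa(x-y)$ and $G_{4\kappa}([x]-[y])$ are at least $(1-o(1))(\log\nu)/(4\pi)$, because $G_\kappa(z)\ge G_\kappa(0)-\psi(z)/(2\pi)$. Moreover, $\kappa^{-1}\|f\|^2=o(1)$, $\|B'v\|\le\|f\|$ and $Q'|\tilde g|\le|g'|+2Q'|f|$. Lemma~\ref{lem:kato} on the two levels therefore gives $J_\kappa(|g|)\le1+o(1)$ and $J'_\kappa(|\tilde g|)\le a'(v)+o(1)$. It follows that
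\begin{equation}\label{charges}
 \cN(g)\le\frac{4\pi+o(1)}{\log\nu},\qquad\cN(\tilde g)\le\frac{4\pi a'(v)+o(1)}{\log\nu}.
\end{equation}

Let $q$ be $g$ or $\tilde g$. The identity $\sum_zG_\lambda(z)\cosh(tz_i)=(\lambda+2-2\cosh t)^{-1}$, with $t=\sqrt\lambda/2$, shows that the kernels of $J_\lambda$ and $J'_\lambda$ have row sums $O(\lambda^{-1}e^{-c\sqrt\lambda\,r})=o(1)$ over $|x-y|>r$, with some $c>0$. These pairs thus contribute $o(1)\|q\|^2$. In particular, $J_\lambda(|q|)\le(G_\lambda(0)+o(1))\cN(q)=o(1)$. Lemmas~\ref{lem:near} and~\ref{lem:far} now yield
\begin{equation}\label{expansion}
 2\pi\Delta_\gamma(q)=\sum_{x\in\Omega}\ \sum_{|y-x|\le r}k(x,y)q(x)q(y)+o\Bigl(\frac1{\log\nu}\Bigr)\bigl(1+J_\gamma(q)\bigr).
\end{equation}
Here $J_\gamma(g)\le1$. Since $J_\gamma(\tilde g)=a'(v)-\Delta_\gamma(\tilde g)$ and the double sum is $O(\cN(q))$, formula \eqref{expansion} shows that $J_\gamma(\tilde g)$ is bounded, too.

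For $q=g$, the double sum is at most $\cN(g)\log2$ by Lemma~\ref{lem:near}. With \eqref{sandwich} and \eqref{charges}, this gives
\[
 a'(v)-a(u)\le\frac{\log4+o(1)}{\log\nu},
\]
and in particular $a'(v)\le1+o(1)$. Now let $q=\tilde g$. Of two different cells in one block, at least one has $\tilde g=f$. Such pairs contribute $O(\|f\|\,\|\tilde g\|)=O(\nu^{-1/2})$. All other pairs contribute at least $-\cN(\tilde g)\log2$. This proves the other half of \eqref{claim}.

Hence all $T_j$ have energy norm at most $\tau=(\log4+o(1))/\log\nu\le1/8$. By \eqref{cycle}, the energy norms $\rho_j<1$ of $E_j$ satisfy $\rho_j\le\tau+2\rho_{j+1}^2$. Induction gives $\rho_j\le2\tau$, and thus $\rho\le\tau+8\tau^2$.

(b) Let $\gamma=0$ and let $n$ be a power of two. Consider an $n\times n$ picture in which only a corner pixel $x_0$ is stored, and let $u=B^{-1}1_{\Omega\setminus K}$. Then $Lu=1-n^21_{x_0}$. So $a(u)=n^4\Gamma_n$, where $\Gamma_n$ is the diagonal entry at $x_0$ of the pseudoinverse of $L$. Expansion in the cosine eigenvectors gives
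\[
 \Gamma_n=\frac4{n^2}\sum_{m_1,m_2=1}^{n-1}\frac{\cos^2\frac{\pi m_1}{2n}\cos^2\frac{\pi m_2}{2n}}{s(\pi m/n)}+O(1)
 =\sum_{m_1,m_2=1}^{n-1}\frac4{\pi^2|m|^2}+O(1)=\frac2\pi\log n+O(1).
\]
The function $P^*u$ solves the same problem with $n/2$ cells of width two in each direction. Therefore $a'(P^*u)=n^4\Gamma_{n/2}$.

Put $b=\lceil\sqrt{\log\nu}\,\rceil$. By telescoping, one of the $b$ powers of two with $2^b\sqrt\nu<n\le4^b\sqrt\nu$ satisfies $\Gamma_n-\Gamma_{n/2}\ge\frac2\pi\log2-O(1/b)$. For this $n$, we have $\log n=(\frac12+o(1))\log\nu$ and
\[
 \frac{a(u)-a'(P^*u)}{a(u)}\ge\frac{\log4-o(1)}{\log\nu},\qquad\frac{\nu\|Bu\|^2}{a(u)}\lesssim\frac\nu{n^2}\le4^{-b}.
\]
Reflect the mask and $u$ repeatedly to fill a square of side $2^\ell n$. This changes neither quotient. By \eqref{s2}, $a(u-Su)\lesssim4^{-b}a(u)$. Since $S$ and $I-PP^*$ have energy norm at most one and $E_0\ge T_0$, we conclude that
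\[
 \rho\ge\frac{a(T_0u,u)}{a(u)}\ge\frac{\log4-o(1)}{\log\nu}-O(2^{-b})=\frac{\log4-o(1)}{\log\nu}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
Up to constant factors, the growth of the mask in the symmetric W-cycle acts like the potential $\delta^{-3}$, cut off at the coarsest grid spacing. In the plane, this potential is dominated by the diffusion. Isolated specks of stored pixels nevertheless limit the benefit of further relaxation to the rate \eqref{second}. Our constants in Theorem~\ref{thm:op} are not explicit and Theorem~\ref{thm:nu} is asymptotic, so neither predicts a numerical rate for the four relaxation steps used in \cite{GL}. The proofs use an even cycle index and adjoint post-relaxation, and we make no claim for other cycles.

\end{document}
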